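# The Price of Overlapping Neighborhoods in Clustering of Misspecified Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The RCLUMB algorithm of Dai et al. recommends items using a ridge estimate pooled over a user's one-hop neighborhood. With $m$ clusters, dimension $d$ and misspecification level $\epsilon$, its regret bound contains the term $\epsilon T\sqrt{md\log T}$, while the stated lower bound is $\epsilon T\sqrt d$. We show that the pooling method incurs these extra factors and that reweighting removes them. We consider runs without key-term queries. For $d\ge C\log m$ and polynomially large $T$, RCLUMB has regret $\Omega(T\min\{1,\epsilon\sqrt{md\log T}\})$ on a prescribed sequence of users and items, although all pooled data are $\epsilon$-accurate. Under the original stochastic assumptions, its long-run regret is $\Omega(\epsilon\sqrt{md})$ per round for large $m$, $d\ge C\log m$, small $\epsilon$ and fixed deletion parameters. With prescribed items and signed rewards, every rule that sees rewards only through the user's pooled estimates pays a factor $\sqrt m$. Finally, we give a deterministic index whose misspecification term is $8\epsilon T\sqrt d$ whenever the pools are $\epsilon$-accurate and contain the user's cluster.**

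***Index Terms*—Clustering of bandits, misspecified model, regret lower bound, confidence radius, online learning.**

## I. Introduction

Clustering of bandits lets a recommender share feedback among users with similar preferences. Dai et al. [1], extending Wang et al. [2], study this problem when rewards deviate from a linear model by at most $\epsilon$. Nearby clusters then cannot be told apart. Their algorithm RCLUMB therefore keeps a graph on the users and fits one ridge estimate to the data of the current user and her neighbors. They give the regret bound

$$O\big(\epsilon T\sqrt{md\log T}+d\sqrt{mT}\log T\big)\tag{1}$$

and state a lower bound $\Omega(\epsilon T\sqrt d)$. They leave the factor $\sqrt m$ open and suggest that it may reflect the cost of not knowing the clusters [1, Remark 4].

We identify a different cause. Suppose that a small cluster is adjacent to a large one, whose many samples have small components in some direction. Each sample may be off by $\epsilon$, and least squares adds these errors up. To learn that direction, the small cluster must collect enough data to outweigh its neighbor. Now let $m-1$ small clusters share the same large neighbor without being adjacent to one another. Each must pay this cost separately. Deleting an edge can also remove useful data from a pool, so the cost can recur.

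This article makes three contributions.

**Lower Bounds for RCLUMB:** For $d\ge 80\log m$, the first term of (1) is attained on a prescribed sequence of users and items, up to the trivial cap $T$ (Theorem V.2). For large $m$, the factor $\sqrt{md}$ persists under the stochastic assumptions of [1] (Theorem V.3). Both results concern the algorithm with its own deletion rule. In both, all users' rewards agree to within $\epsilon$, so the loss does not come from pooling dissimilar users.

**Limits of the Natural Repairs:** With prescribed items and signed rewards, no change of confidence radius removes $\sqrt m$, and neither does randomization, as long as rewards enter only through the user's pooled estimates (Theorem V.4). Replacing neighborhoods by a partition that keeps clusters whole loses a factor $m-1$ in resolution (Proposition V.1).

**An Index That Removes the Loss:** We keep the pools and optimize the weights given to their samples. For accurate pools containing the user's cluster, the misspecification term becomes $8\epsilon T\sqrt d$ (Theorem V.1).

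## II. Related Work

**Clustering of Bandits:** Gentile et al. [3] introduce graph-based clustering, and Li et al. [4] develop a set-based method. The works [1], [2] add misspecification and one-hop pooling. We know of no earlier lower bound in which the misspecification term grows with $m$.

**Misspecified Linear Bandits:** The enlarged radius in RCLUMB is due to Lattimore et al. [5], who obtain $\epsilon T\sqrt{d\log T}$ for one user. Building on Du et al. [6], they also show that $\epsilon T\sqrt d$ is necessary up to logarithmic factors. Foster et al. [7] attain $O(\epsilon T\sqrt d)$ for one model with a randomized algorithm, so $\sqrt m$ is avoidable when the clusters are known. Our index attains that order deterministically, using overlapping pools instead of the clusters.

**Bias of Least Squares:** Maran and Szepesvári [8], [9] study error amplification through Lebesgue constants. Amortila et al. [10] avoid amplification under covariate shift by filtering samples. These works do not consider overlapping pools of users.

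**Borrowed Techniques:** Choosing linear weights to balance noise against worst-case bias goes back to Sacks and Ylvisaker [11] and Donoho [12]. Our potential lemma combines the bucketing argument of Russo and Van Roy [13] with optimal design, as used in [5]. The lower bounds use geometrically growing items as in [14] and a hidden, nearly orthogonal direction as in [6]. The behavior in Theorem V.3 resembles free riding on a star in public goods games [15].

## III. System Model and Problem Formulation

### A. Users, Items, and Regret

There are $u$ users in $m$ unknown clusters. User $i$ has a preference vector $\theta_i$ in the unit ball of $\mathbb R^d$. Two users have the same vector exactly when they belong to the same cluster.

In round $t$, user $i_t$ arrives with a finite slate $\mathcal A_t$ of items in the unit ball. The agent recommends $x_t\in\mathcal A_t$ and observes

$$r_t=\mu_t(x_t)+\eta_t\in[-1,1],\qquad |\mu_t(x)-x^\top\theta_{i_t}|\le\epsilon\quad(x\in\mathcal A_t).$$

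The noise $\eta_t$ has mean zero given everything that precedes it. Hence $|\eta_t|\le2$, and $\eta_t$ is conditionally 1-sub-Gaussian. The regret of round $t$ is $\max_{x\in\mathcal A_t}\mu_t(x)-\mu_t(x_t)$, and $R(T)$ is its expected sum. The agent knows $\epsilon$ and $T\ge2$.

This is the model of [1] with the conversation frequency set to zero, except that we allow negative rewards. Among the lower bounds, only Theorem V.4 uses them. Logarithms are natural unless indicated, and $c,C>0$ denote absolute constants.

### B. Pools and the RCLUMB Algorithm

In round $t$ the agent uses a *pool* $N_t$ of users, whose past rounds form $S_t=\{s<t:i_s\in N_t\}$. Define

$$M_t=I+\sum_{s\in S_t}x_sx_s^\top,\qquad b_t=\sum_{s\in S_t}r_sx_s,\qquad \Lambda_t(x)=\sum_{s\in S_t}|x^\top M_t^{-1}x_s|.$$

RCLUMB, with regularization $\lambda=1$, takes $N_t$ to be $i_t$ and her neighbors in an initially complete graph. It maximizes $\min\{1,U_t(x)\}$ over the slate, where

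$$U_t(x)=x^\top M_t^{-1}b_t+\beta\|x\|_{M_t^{-1}}+\epsilon\Lambda_t(x),\qquad \beta=1+\sqrt{2\log T+d\log(1+T/d)}.\tag{2}$$

Let $\hat\theta_i$ be the ridge estimate from user $i$'s own $T_i$ visits, and let $f(n)=\sqrt{(1+\log(1+n))/(1+n)}$. After each round, RCLUMB deletes every edge $(i_t,\ell)$ with

$$\|\hat\theta_{i_t}-\hat\theta_\ell\|_2\ge\alpha_1\big(f(T_{i_t})+f(T_\ell)\big)+\alpha_2\epsilon,\tag{3}$$

where $\alpha_1,\alpha_2$ are inputs.

**Definition III.1 (Admissible round):** Round $t$ is *admissible* if $N_t$ contains the cluster of $i_t$ and $|\mu_s(x_s)-x_s^\top\theta_{i_t}|\le\epsilon$ for every $s\in S_t$.

A "good partition" in [1] is a pool that contains the user's cluster and only users whose vectors are within distance $\zeta$ of hers. If deviations are at most $\epsilon_*$, such a pool is admissible with $\epsilon=\epsilon_*+\zeta$.

**Definition III.2 (Pooled rule):** A user's *view* consists of her earlier recommendations and, for each of her visits $t$ so far, the slate, the multiset $\{x_s:s\in S_t\}$ and the vector $b_t$. A *pooled rule* recommends as a function of the current user's view, her identity, the round number and a random seed. It is *anonymous and deterministic* if it depends on the view alone.

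The index (2), with any fixed tie-breaking order on items, is anonymous and deterministic. So is any variant with a different radius computed from the view. Thompson sampling around the pooled estimate is a pooled rule.

## IV. Algorithm Design

Adding samples to a pool can increase $\Lambda_t(x)$. We replace it with a radius that can only decrease.

**Choice of Weights:** For a set $S$ of rounds and a parameter $B>0$, let

$$W_S(x)=\min_{w\in\mathbb R^S}\Big\{B\|w\|_2+\epsilon\|w\|_1+\Big\|x-\sum_{s\in S}w_sx_s\Big\|_2\Big\}.\tag{4}$$

The three terms account for noise, misspecification and the part of $x$ that is not reproduced. This is a second-order cone program. Taking $w=0$, or extending $w$ by zeros, gives

$$W_S(x)\le\|x\|_2,\qquad W_{S'}(x)\le W_S(x)\quad\text{for }S\subseteq S'.\tag{5}$$

A pool that contains the user's cluster is therefore at least as useful as that cluster, even though the agent cannot identify it.

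**Algorithm 1: Reweighted Pooling.** In each round $t$:

1. Receive $i_t$, $\mathcal A_t$ and a pool $N_t$ from any clustering method.
2. For each $x\in\mathcal A_t$, find a minimizer $w(x)$ of (4) with $S=S_t$.
3. Recommend an item maximizing $\sum_{s\in S_t}w_s(x)r_s+W_{S_t}(x)$.

## V. Theoretical Analysis

We first state the results and then give complete proofs. The following assumption applies only where it is mentioned.

**Assumption V.1 (Stochastic environment):** Users arrive uniformly and independently. Each slate consists of $K$ independent draws from a fixed distribution $\rho$ with positive definite second moment, independently of the user and the past.

This gives Assumptions V.1–V.3 of [1]. Their sub-Gaussian condition holds automatically because items are bounded.

**Theorem V.1 (Regret upper bound):** Suppose that each $N_t$ belongs to a family of at most $P$ sets fixed in advance. Put

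$$B^2=2(d+2)\log(3T)+2\log P+6,\qquad H=d\log(1+T^2).$$

With probability at least $1-1/T$, the total regret of Algorithm 1 over admissible rounds is at most

$$8\epsilon T\sqrt d+12B\sqrt{mHT}+2mH+6.$$

**Remark 1:** For a sequence of graphs fixed in advance, one can take $P=u$. If $u\le T$, the bound is then $8\epsilon T\sqrt d+O(d\sqrt{mT}\log T)$. For arbitrary data-dependent pools, $P=2^u$ is valid and leaves the misspecification term unchanged.

**Theorem V.2 (RCLUMB attains the full term):** Let $\alpha_1,\alpha_2\ge1$, $m\ge2$, $d\ge80\log m$, $0<\epsilon\le1/(2\alpha_2)$ and $T\ge(\alpha_1\alpha_2md/\epsilon)^C$. There is an instance with a prescribed sequence of users, prescribed slates of size at most two, and exactly linear, noise-free rewards in $[0,1]$, on which every round of RCLUMB is admissible and

$$R(T)\ge cT\min\{1,\epsilon\sqrt{md\log T}\}.$$

**Remark 2:** This order is tight for the radius in (2). Cauchy–Schwarz gives

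$$\Lambda_t(x)\le\sqrt t\,\|x\|_{M_t^{-1}}.\tag{6}$$

In admissible rounds, $M_t$ dominates the regularized Gram matrix of the user's cluster. The elliptical potential lemma [16], applied to each cluster, gives $\sum_t\|x_t\|_{M_t^{-1}}^2\le2md\log(1+T/d)$. Hence $\sum_t\Lambda_t(x_t)\le T\sqrt{2md\log(1+T/d)}$.

**Theorem V.3 (Stochastic lower bound):** Fix $\alpha_1,\alpha_2\ge1$ independently of $T$. Let $m\ge C$, $d\ge C\log m$, and $K\ge4$ with $K^{K-1}\ge m$. For every sufficiently small $\epsilon>0$, there is an instance, independent of $T$ and satisfying Assumption V.1, on which RCLUMB has

$$\liminf_{T\to\infty}R(T)/T\ge c\,\epsilon\sqrt{md}.$$

Its rewards are exactly linear, noise-free and in $[0,1]$. Any two users' rewards for the same item differ by at most $\epsilon$.

**Remark 3:** The instance in Theorem V.2 depends on $T$ and does not satisfy Assumption V.1. On a fixed instance, regret per round is bounded, so no growing logarithm could appear in Theorem V.3. The constants in its proof are very large and have not been optimized.

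**Theorem V.4 (Lower bound for all pooled rules):** Let $m,d\ge2$ and $T\ge2m$. For every pooled rule, there is a noise-free instance with rewards in $[-1,1]$, prescribed users and slates, and pools given by a fixed graph, in which every round is admissible and

$$R(T)\ge cT\min\{1,\epsilon\sqrt m\}.$$

For anonymous and deterministic rules, if slates of up to $2^d$ items are allowed, the same holds with the bound $cT\min\{1,\epsilon\sqrt{md/\log T}\}$.

**Remark 4:** Theorem V.1 applies to these instances. Already for $d=2$, reweighting has misspecification term $O(\epsilon T)$, while every pooled rule pays $\Omega(\epsilon T\sqrt m)$ when $\epsilon\sqrt m\le1$.

**Proposition V.1 (Resolution of partitions):** Let $m\ge2$ and $0<\epsilon\le1/(4m)$. There are two one-dimensional instances satisfying Assumption V.1 with the following property. Suppose that a procedure outputs a partition of the users after any number of rounds. On each instance, suppose that with probability greater than $1/2$ the partition keeps every cluster whole and joins only users whose vectors are within distance $D$. Then $D\ge4(m-1)\epsilon$.

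**Remark 5:** Overlapping pools achieve distance $4\epsilon$ on these instances. The threshold $\zeta$ defined in [2] does not depend on $m$. With that threshold and large $m$, the good-partition guarantee of [1, Lemma V.1] therefore cannot hold for any set-based method, including RSCLUMB.

### A. Proof of Theorem V.1

**Lemma V.1 (Confidence):** With probability at least $1-1/T$, in every admissible round and for every $x\in\mathcal A_t$,

$$\Big|\sum_{s\in S_t}w_s(x)r_s-x^\top\theta_{i_t}\Big|\le W_{S_t}(x).$$

*Proof:* Let $\psi(v)=\operatorname{sign}(v)(|v|-\epsilon)_+$. For a fixed set $N$ of users and a fixed $g$ in the unit ball, put

$$Y_{t,N}(g)=\sum_{s<t:\,i_s\in N}\Big(\psi(g^\top x_s)\eta_s-\tfrac12\psi(g^\top x_s)^2\Big).$$

Sub-Gaussianity gives $\mathbb Ee^{Y_{t,N}(g)}\le1$. The unit ball has a $1/T$-net of size at most $(3T)^d$, and moving $g$ by $1/T$ changes $Y_{t,N}$ by at most $3$. Apply Markov's inequality and take a union bound over rounds, pools and the net. With probability at least $1-1/T$, we obtain $Y_{t,N_t}(g)\le B^2/2$ for all $t$ and all $g$ in the ball.

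Let $w=w(x)\ne0$. The subgradient condition for (4) gives a vector $g$ in the unit ball and $z\in\partial\|w\|_1$ with $Bw_s/\|w\|_2+\epsilon z_s=g^\top x_s$. Thus

$$\psi(g^\top x_s)=Bw_s/\|w\|_2,\qquad \sum_{s\in S_t}\psi(g^\top x_s)^2=B^2.$$

Applying the bound on $Y$ at $g$ and $-g$ yields $|\sum_sw_s\eta_s|\le B\|w\|_2$. This also holds when $w=0$.

By admissibility, the deviations contribute at most $\epsilon\|w\|_1$. The remaining error is $(\sum_sw_sx_s-x)^\top\theta_{i_t}$, which is bounded by the last term of (4). □

**Lemma V.2 (Potential):** For any $y_1,\dots,y_n$ in the unit ball, let $W_j$ be the value of (4) for $y_j$ using $y_1,\dots,y_{j-1}$. Then

$$\sum_{j=1}^nW_j\le3\epsilon n\sqrt d+6B\sqrt{Hn}+H+3n/T.$$

*Proof:* Put $\delta=1/T$. We maintain buckets $1,2,\dots$, all initially empty. Each bucket carries weights $p_s\in[0,1]$ with $\sum_sp_s\le d$, chosen to maximize the determinant of

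$$A=\delta^2I+\sum_{s\text{ in the bucket}}p_sy_sy_s^\top.$$

If $\|y_j\|_2\le3\delta$, then $W_j\le3\delta$ and we skip $y_j$. Otherwise, we put $y_j$ in the first bucket with $y_j^\top A^{-1}y_j>9$. An empty bucket satisfies this condition.

After an insertion, give the new item weight one and multiply all weights by $d/(d+1)$. The resulting weights are feasible, and their matrix dominates $\frac d{d+1}(A+y_jy_j^\top)$. The maximal determinant therefore grows by a factor of at least $10/e>e$. It starts at $\delta^{2d}$ and, by the trace bound, never exceeds $(1+\delta^2)^d$. Each bucket thus holds at most $H$ items.

Suppose that $y_j$ enters bucket $J+1$ with $J\ge1$. In each earlier bucket, set $w_s=p_sy_s^\top A^{-1}y_j$. Since $\sum_sp_s(y_s^\top A^{-1}y_j)^2\le y_j^\top A^{-1}y_j\le9$, we have

$$\|w\|_2\le3,\qquad\|w\|_1\le3\sqrt d,\qquad\Big\|y_j-\sum_sw_sy_s\Big\|_2=\delta^2\|A^{-1}y_j\|_2\le3\delta.$$

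These $J$ weight vectors have disjoint supports. Averaging them gives $W_j\le3B/\sqrt J+3\epsilon\sqrt d+3\delta$.

The first bucket contributes at most $H$ to the sum. Among the remaining items, the $\ell$-th smallest value of $J$ is at least $\ell/H$. Hence the sum of $J^{-1/2}$ over these items is at most $2\sqrt{Hn}$. □

On the event of Lemma V.1, optimism bounds the regret of an admissible round by $2\epsilon+2W_{S_t}(x_t)$. By (5), we may replace $S_t$ with the earlier rounds of the user's own cluster. Apply Lemma V.2 to each cluster and sum. If cluster $j$ has $n_j$ rounds, then $\sum_j\sqrt{n_j}\le\sqrt{mT}$, which proves the theorem. □

### B. Proof of Theorem V.2

The next three proofs use one *hub* cluster and $L=m-1$ *leaf* clusters. To make (3) separate the leaves, we use the following fact.

If $k'\ge36\log m$, there are unit vectors $v_0,\dots,v_L\in\mathbb R^{k'}$ with pairwise distances greater than $1.15$. Indeed, two random normalized sign vectors have inner product above $1/3$ with probability at most $e^{-k'/18}\le m^{-2}$. A union bound applies, and $\sqrt{4/3}>1.15$.

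**Instance:** Let $k$ be the largest power of two not exceeding $d/4$. Split $\mathbb R^d$ orthogonally into three parts:

- the line spanned by $e_0$;
- a *work space* with orthonormal basis $e_1,\dots,e_k,e'_1,\dots,e'_k$;
- a *tag space* of dimension $k'=d-1-2k\ge36\log m$, containing $v_0,\dots,v_L$.

Let $h_1,\dots,h_k$ be an orthonormal Hadamard basis of $\operatorname{span}(e_1,\dots,e_k)$, so that $|h_b^\top e_a|=k^{-1/2}$. Put

$$Q=\lfloor\tfrac14\log_2T\rfloor,\quad n=\Big\lfloor\frac T{4QLk}\Big\rfloor,\quad n_0=\lceil\sqrt T\rceil,\quad\Delta=\min\Big\{\frac18,\frac{\epsilon\sqrt{QLk}}{64}\Big\}.$$

The condition on $T$ ensures

$$n\ge2^Q,\quad n_0\ge\max\{\beta^2,400\alpha_2^2\},\quad\alpha_1f(n_0)\le0.01\alpha_2\epsilon,\quad2(m+Q)n_0\le T/4.$$

Each leaf is one user. The hub, cluster $0$, consists of an *anchor* and $Q$ *helpers*. Cluster $j$ has vector $e_0/2+0.9\alpha_2\epsilon v_j$ and *tag item* $v_j/(2\alpha_2)$. Items in the work space have reward zero. For every item used below, the values $x^\top\theta_i$ of any two users differ by at most $\epsilon$.

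To *give* an item means to offer it as a singleton slate. The schedule is as follows.

1. Give $e_0$ to every user $n_0$ times. Then give each leaf her tag item $n_0$ times.
2. For each $b\in[k]$, give the anchor $h_b/\sqrt{QnL}$ exactly $QnL$ times.
3. For $q=0,\dots,Q-1$:
   - For each $a\in[k]$, give helper $q$ the item $(e_a+2^{q/2}e'_a)/\sqrt n$ exactly $n$ times.
   - For each $a\in[k]$, offer each leaf the slate $\{2^{q/2}e'_a/\sqrt n,\ 2\Delta e_0\}$ exactly $n$ times.
   - Give helper $q$ her tag item $n_0$ times.

All items lie in the unit ball. The schedule uses at most $3QnLk+2(m+Q)n_0\le T$ rounds, and we fill the remainder with zero items.

We show by induction that the leaves always choose the work-space item, losing $\Delta$ each time. Assume that they have done so before the current round. Each item lies in one of the three orthogonal parts, so all Gram matrices are block diagonal.

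**Evolution of the Graph:** While $e_0$ is being given, each $\hat\theta_i$ is within $f(T_i)$ of $e_0/2$, so no edge is deleted. Afterward, all estimates have the same $e_0$-component and zero work-space component.

The tag component of a user in cluster $j$ is $0.9\alpha_2\epsilon s\,v_j$ for some $s\in[0,1]$. Here $s=0$ before she receives tags. After $n_0$ tags, $s=n_0/(n_0+4\alpha_2^2)\ge0.99$.

An edge therefore survives if both endpoints are in the hub, or if one endpoint has received no tags. In particular, every round is admissible. Two fully tagged users from different clusters have estimates more than $1.02\alpha_2\epsilon$ apart, which exceeds the threshold in (3). Thus, when a leaf chooses in phase $q$, her pool consists of herself, the anchor and helpers $q,\dots,Q-1$. Of these helpers, only helper $q$ has work-space data.

**Comparison of the Indices:** On the work space, $M_t$ splits into blocks on $\operatorname{span}(e_a,e'_a)$ of the form

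$$\begin{pmatrix}3&2^{q/2}\\2^{q/2}&2^q(2+\varphi)\end{pmatrix},\qquad0\le\varphi\le1.$$

The upper-left entry receives one each from the identity, the anchor and the helper. The lower-right entry receives $1$ from the identity, $2^q-1$ from the leaf's earlier phases, $2^q$ from the helper and $\varphi2^q$ from her current phase.

The off-diagonal entry of the inverse has absolute value $2^{-q/2}/(5+3\varphi)\ge2^{-q/2}/8$. For $x=2^{q/2}e'_a/\sqrt n$, the anchor's $QnLk$ samples alone give

$$\Lambda_t(x)\ge QnLk\cdot\frac1{8\sqrt n}\cdot\frac1{\sqrt{QnLk}}=\frac{\sqrt{QLk}}8.$$

The estimated reward of $x$ is zero, so its capped index is at least $8\Delta$. The pool contains at least $n_0\ge\beta^2$ copies of $e_0$, so

$$U_t(2\Delta e_0)\le\Delta+2\Delta+2\epsilon\Delta\le4\Delta.$$

The leaf chooses $x$, completing the induction. Hence $R(T)=QnLk\,\Delta\ge T\Delta/8$. Since $QLk\ge c\,md\log T$, the theorem follows. □

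### C. Proof of Theorem V.3

Here we cannot prescribe the items. We show that the leaves keep exploring, while the hub sees their data and stops.

**Instance:** Let $k=\lfloor(d-1)/2\rfloor$ and $k'=d-1-k$. Take $C$ large enough that $L\ge2^{72}$, $k\ge2^{20}$ and $k'\ge36\log m$. Set

$$\omega=2^{-18},\qquad\Delta=2^{-30}\epsilon\sqrt{Lk}\ge64\epsilon\sqrt k.$$

The hub has $L$ users and each leaf has $2^{18}-1$ users, so the hub receives a fraction $\omega$ of the traffic. In $\mathbb R\oplus\mathbb R^k\oplus\mathbb R^{k'}$, the cluster vectors are

$$\theta^0=(4\Delta,0,0),\qquad\theta^j=(4\Delta,0,0.9\alpha_2\epsilon v_j)\quad(j\in[L]).$$

The distribution $\rho$ is uniform within each of three types. Below, $\sigma$ and $\sigma'$ range over all sign vectors.

| Type | Items | Total probability | Reward |
|---|---|---|---|
| Probe | $e_a$, $a\in[k]$, in the middle block | $1/K$ | $0$ |
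| Plain | $o=(1/4,0,0)$ | $1-2/K$ | $\Delta$ |
| Good | $\big(\frac12,\frac{\sigma}{2\sqrt{Lk}},\frac{\sigma'}{2\alpha_2\sqrt{k'}}\big)$ | $1/K$ | within $\epsilon/2$ of $2\Delta$ |

These items lie in the unit ball and span $\mathbb R^d$. For small $\epsilon$, the cluster vectors lie in the unit ball and the rewards lie in $[0,1]$.

For a probe or good item $x$, an *$x$-slate* consists of $x$ and $K-1$ plain items. Since $(1-2/K)^K\ge1/16$, an all-plain slate has probability at least $1/16$, and an $x$-slate has probability at least $K\rho(x)/16$. A slate contains $e_a$ with probability at most $1/k$. It contains $e_a$ and only probes with probability at most $K^{-(K-1)}/k\le1/(Lk)$.

**Evolution of the Graph:** Among user $i$'s first $n$ slates, consider those consisting of $K$ copies of one item. Let $G_{i,n}$ be the Gram matrix of these forced recommendations. Almost surely,

$$G_{i,n}/n\longrightarrow\sum_x\rho(x)^Kxx^\top\succ0.$$

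Thus $Z=\max_i\sup_{n\ge0}(1+n)\|(I+G_{i,n})^{-1}\|$ is almost surely finite. Its law depends on neither $\epsilon$ nor $T$. Because rewards are exactly linear,

$$\|\hat\theta_i-\theta_i\|_2\le Z\|\theta_i\|_2/(1+T_i).$$

The norms $\|\theta_i\|_2$ are proportional to $\epsilon$. For small $\epsilon$, with probability at least $3/4$, these errors are therefore at most $\alpha_1f(T_i)$ for all users at all times.

On this event, (3) never deletes an edge within a cluster or between the hub and a leaf. Different leaves have vectors more than $1.03\alpha_2\epsilon$ apart. All edges between them are deleted by a finite random time whose bound does not depend on $T$.

**Frequencies:** Put

$$\nu=\beta^2/\Delta^2,\qquad t_0=\lceil2^{12}\nu/\omega\rceil,\qquad t_1=\lceil2^{12}k\nu\rceil\ge2t_0.$$

As $T\to\infty$, we have $t_0\to\infty$ and $t_1=o(T)$. By the strong law of large numbers, for large $T$ the following statements hold simultaneously for all $t\ge t_0$, with probability at least $1/2$:

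- A hub user's pool contains everyone. A leaf user's pool consists of the hub and her own leaf.
- Each user–slate pair of probability $p$ has occurred between $0.9pt$ and $1.1pt$ times before round $t$.

We work on this event. For $t\ge2t_0$, each such pair occurs at least $pt/4$ times in $[t_0,t)$.

**Bounds on the Index:** Every reward is within $\epsilon/2$ of $x_s^\top\theta^0$. Hence

$$|x^\top(M_t^{-1}b_t-\theta^0)|\le\|x\|_{M_t^{-1}}+\tfrac\epsilon2\Lambda_t(x).$$

Using $\beta\ge2$ and (6), we obtain

$$\tfrac12\big(\beta\|x\|_{M_t^{-1}}+\epsilon\Lambda_t(x)\big)\le U_t(x)-x^\top\theta^0\le2(\beta+\epsilon\sqrt t)\|x\|_{M_t^{-1}}.\tag{7}$$

Also, $\|x\|_{M_t^{-1}}\le n^{-1/2}$ whenever the pool contains $n$ copies of $x$.

For $t\ge t_0$, every pool contains at least $\omega t/32$ plain items. Thus (7) gives $U_t(o)<3\Delta/2$, while every good item has capped index at least $2\Delta$. Each good item $z$ is therefore chosen on every $z$-slate from $t_0$ onward. Consequently:

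$$\text{for }t\ge2t_0,\text{ the hub has received each of the }2^{d-1}\text{ good items at least }\frac{\omega t}{64\cdot2^{d-1}}\text{ times.}\tag{8}$$

**Persistent Exploration:** We prove two claims together by induction on $t\ge t_0$.

(a) A leaf user facing an $e_a$-slate is recommended $e_a$.

(b) If $t\ge t_1$, a hub user is recommended a probe only when her slate contains nothing else.

For (b), claim (a) in earlier rounds puts at least $t/(128k)$ copies of each probe in the hub's pool. By (7),

$$U_t(e_a)\le2\beta\sqrt{128k/t_1}+23\epsilon\sqrt k<\Delta.$$

Every other item has capped index at least $\Delta$, which proves (b).

For (a), let $D=e_a^\top M_te_a$ for the leaf user's pool. Apart from the identity, it has four contributions:

- The hub's probes before $t_1$ contribute at most $1.1\omega t_1/k$.
- Its later probes contribute at most $1.1t/(Lk)$, by (b).
- The leaf's own probes contribute at most $1.1t/(Lk)$.
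- Good items contribute at most $t/(4Lk)$.

For large $T$, it follows that

$$D\le\nu/32+3t/(Lk).$$

Put $g=M_t^{-1}e_a$, so that $g_a=\|e_a\|_{M_t^{-1}}^2\ge1/D$. If $3t/(Lk)\le\nu/32$, then $D\le\nu/16$, and (7) gives $U_t(e_a)\ge2\Delta$.

Otherwise, $t>Lk\nu/96\ge2t_0$ and $D\le6t/(Lk)$. Pair the good items by flipping $\sigma_a$. This shows that the average of $|g^\top z|$ over good items $z$ is at least $g_a/(2\sqrt{Lk})$. By (8),

$$\Lambda_t(e_a)\ge\frac{\omega t}{64}\cdot\frac1{2D\sqrt{Lk}}\ge\frac{\omega\sqrt{Lk}}{768}.$$

Again (7) gives $U_t(e_a)\ge2\Delta$. In both cases the probe beats the plain item, which proves (a).

Leaf users face an $e_a$-slate, for some $a$, at least $T/128$ times in $[t_0,T)$. They lose $\Delta$ each time. Hence $R(T)\ge\Delta T/256$ for all large $T$. □

### D. Proof of Theorem V.4

Each cluster is one user, and the graph is the star centered at the hub. For $k\le d-1$, let $\mathcal X=\{\pm k^{-1/2}\}^k$. On the first $k$ coordinates, all users have vector $\Delta v$, where $v\in\mathcal X$ and $\Delta\le1/2$. They differ slightly in the last coordinate, which no item uses.

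Run $\lfloor T/(2L)\rfloor$ cycles and fill the remaining rounds with zero items. In each cycle, every leaf arrives once with slate $\mathcal X$ and receives an exactly linear reward. The hub then arrives $L$ times. There are at least $T/4$ leaf rounds.

Suppose that every leaf chooses $a$ or $-a$ in a cycle. Give the hub $a/\sqrt L$ on each visit, with reward $-\Delta v^\top a/\sqrt L$. Each leaf adds $\Delta(v^\top a)a$ to her pooled vector $b_t$, and the hub adds its negative. Therefore

$$b_t=0\quad\text{at every visit of every leaf.}\tag{9}$$

All rounds are admissible provided that the hub's deviations satisfy

$$2\Delta|v^\top a|/\sqrt L\le\epsilon.\tag{10}$$

**Arbitrary Pooled Rules:** Take $k=1$, $a=1$ and $\Delta=\frac12\min\{1,\epsilon\sqrt L\}$. Every choice is $\pm a$, and (10) holds. By (9), the leaves' views and choices have the same law for $v=1$ and $v=-1$. Each choice loses $2\Delta$ under one of the two signs. For one sign, therefore, $R(T)\ge\Delta T/4$.

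**Anonymous and Deterministic Rules:** If $d-1<8\log(4T)$, the preceding bound suffices. Otherwise, take

$$k=d-1,\qquad\tau=\sqrt{2\log(4T)/k}\le\tfrac12,\qquad\Delta=\tfrac12\min\{1,\epsilon\sqrt L/\tau\}.$$

First run the construction with all rewards equal to zero. By induction, all leaves have identical views and choose the same item $a_j$ in cycle $j$. For uniform $v\in\mathcal X$, Hoeffding's inequality gives $\Pr(|v^\top a_j|>\tau)\le1/(2T)$. Fix $v$ with $|v^\top a_j|\le\tau$ for every $j$.

Now use this $v$ and the same hub items. By (9), the views, and hence the choices, are unchanged. Condition (10) holds, and each leaf round loses $\Delta(1-v^\top a_j)\ge\Delta/2$. Thus $R(T)\ge\Delta T/8$. □

### E. Proof of Proposition V.1

Let every item equal $1$. There are $u=2m-1$ users, and user $i$ always returns $2i\epsilon$. Consider two instances, with $j\in[m]$ in each:

- In the first, cluster $j$ is $\{2j-1,2j\}\cap[u]$ and has parameter $(4j-1)\epsilon$.
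- In the second, cluster $j$ is $\{2j-2,2j-1\}\cap[u]$ and has parameter $(4j-3)\epsilon$.

Both have deviations of size $\epsilon$ and produce the same law of observations. Since each success probability exceeds $1/2$, some partition succeeds on both. It joins every pair of consecutive users, so it has a single part. That part has diameter $4(m-1)\epsilon$.

For comparison, pool each user with those whose rewards are within $2\epsilon$ of hers. On both instances, this pool contains her cluster and only users whose parameters are within $4\epsilon$ of hers. □

## VI. Conclusion

The misspecification term in the RCLUMB bound is attained on prescribed sequences, and for large $m$ its factor $\sqrt{md}$ persists in a stochastic environment. These losses occur even when all pooled data are accurate. With prescribed items and signed rewards, the factor $\sqrt m$ is unavoidable for rules based on the pooled least-squares estimate. Reweighting the same samples reduces the term to $8\epsilon T\sqrt d$ over admissible rounds. Our regret lower bounds concern pooling methods and are not minimax bounds over all algorithms. The best joint dependence on $m$ and $d$ for randomized pooled rules remains open.
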